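\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\hull}{\widehat E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lap}{\lessapprox}
\newcommand{\gap}{\gtrapprox}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Directional Bias of Complex Stochastic Gradient Descent in the Hardy and Fock Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

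\begin{document}

\begin{abstract}
On a consistent linear system, Stochastic Gradient Descent (SGD) is expected to approach the solution along the smallest singular vector. An infinite-dimensional reproducing kernel Hilbert space has no such vector. We determine what takes its place in the Hardy and Fock spaces, along individual trajectories and throughout the stable range of constant step sizes. To leading order, the answer depends only on the set from which the samples are drawn. In the Hardy space, the normalized error after $t$ steps is, up to a factor $t^{o(1)}$, a Blaschke product whose degree is an explicit multiple of $\log t$. In the Fock space, it has about $\log t/\log\log t$ zeros in a fixed disk. In both spaces the zeros follow the equilibrium measure of the sampling set. These laws hold at all large times for kernel expansions, and along a sequence of times for every nonzero target. They can fail for Gradient Descent. We also find the exact almost sure convergence exponents, on and off the sampling set, and show that the direction of the error is fixed by a vanishing fraction of the earliest samples. For the Gaussian kernel in any dimension, the loss on every nonzero kernel expansion is $t^{-2+o(1)}$ almost surely.
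\end{abstract}

\maketitle

\section{Introduction}
A convergence rate describes the size of the error of an iterative method. Directional bias describes its shape. For the randomized Kaczmarz method, Steinerberger \cite{St} showed that the expected error decays most slowly along the smallest singular vector. Wu, Zou, Braverman and Gu \cite{WZBG} related the direction of the SGD error to the step size and to generalization, and Luo, Huo and Mei \cite{LHM} studied kernel regression under assumptions on the Gram matrix. Recently, Alpay and Battaglia \cite{AB} carried Steinerberger's identity over to complex SGD. They also used the method to recover superoscillations in the Fock space and Blaschke products in the Hardy space, and they observed accurate reconstructions far from the sample points.

These results concern a fixed finite system. When SGD runs in the reproducing kernel Hilbert space (RKHS) itself, with a fresh sample at each step, the eigenvalues of the covariance operator accumulate at zero and no slowest direction exists. The expected error is also a poor guide. We will see that it can decay exponentially while the actual error decays like $t^{-1/2}$ on almost every run. A description of directional bias in an RKHS therefore has to follow the trajectories.

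We give such a description in the Hardy and Fock spaces. The two families that serve as targets in \cite{AB} reappear as errors. In the Hardy space the error approaches a Blaschke product of growing degree, and in the Fock space it packs a growing number of zeros into a fixed disk, as a superoscillation does. The number of zeros, their location, and the size of the error at every point are all given by the electrostatic equilibrium of the sampling set.

\section{Notation}
The Hardy space has domain $\Omega=\D$ and kernel $K(z,w)=(1-z\overline w)^{-1}$. The Fock space has domain $\Omega=\C$ and kernel $K(z,w)=e^{z\overline w}$. We write $\HH$ for either space, $\|\cdot\|$ for its norm, and $k_w=K(\cdot,w)$, so that $g(w)=\ip g{k_w}$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $B(z,\delta)$ is an open disk. Zeros are counted with multiplicity.

Throughout, $\ell=\log t$. We write $X_t\lap Y_t$ if there is a deterministic $c>0$ such that
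\[
X_t\le \exp(\ell^{1-c})\,Y_t\qquad\text{for all large }t,
\]
and $X_t\approx Y_t$ if also $Y_t\lap X_t$. The suppressed factor is $t^{o(1)}$. The constants $c,C>0$ may change from line to line. They may depend on the problem and on a fixed compact subset of $\Omega$, but not on $t$. Events hold with \emph{overwhelming probability} if their complements have probability $O(t^{-p})$ for every $p$.

\section{Background}

\subsection{SGD for Noiseless Regression}
The closest work on rates is by Berthier, Bach and Gaillard \cite{BBG}. They bound the mean square error of constant-step SGD in a Hilbert space by a power of $t$, determined by the less regular of the target and the features, and they show that the exponent cannot be improved. The saturation of the mean square rate by the features is thus their discovery. Our upper bounds borrow their idea of propagating a norm that weights small eigenvalues heavily. Bounds on the expected loss of the last iterate appear in \cite{VPF,DD}, and power-law spectra are treated in \cite{DABR}. A lower bound in mean square may be caused by rare trajectories, and it does not describe the error as a function.

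\subsection{Equilibrium Measures}\label{sec:potential}
Let $E\subset\Omega$ be a finite union of compact connected sets, none of which is a single point. Let $\hull$ be the union of $E$ and the bounded components of $\C\setminus E$. Put
\[
G(z,w)=\log\Big|\frac{1-\overline wz}{z-w}\Big|\quad\text{(Hardy)},\qquad G(z,w)=\log\frac1{|z-w|}\quad\text{(Fock)}.
\]
The \emph{equilibrium measure} $\nu$ is the probability measure on $E$ whose potential $U(z)=\int G(z,w)\,d\nu(w)$ equals a constant $V$ on $E$. The function
\[
\gamma=V-U
\]
is continuous and subharmonic, with $\Delta\gamma=2\pi\nu$. It vanishes on $\hull$, and it is positive and harmonic on the connected set $\Omega\setminus\hull$. Beurling's projection theorem and Jensen's formula give, on compact sets,
\begin{equation}\label{eq:holder}
\gamma(z)\le C\dist(z,E)^{1/2},\qquad \nu(B(z,\delta))\le C\delta^{1/2}.
\end{equation}
In the Hardy case $V>0$, and $\omega=U/V$ is the harmonic measure of $E$ in $\D$. In the Fock case $\gamma$ is the Green function with pole at infinity. We refer to \cite{Ra,ST} for these facts. We also use two standard properties of subharmonic functions.

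\begin{proposition}[Weak Harnack Inequality]\label{prop:harnack}
Let $O\subset\C$ be bounded, open and connected, and let $Q\subset O$ be compact. If $v\ge0$ is superharmonic on $O$ and $\pi$ is a probability measure on $Q$, then
\[
\int v\,d\pi\le C(O,Q)\Big(1+\sup_p\int\log^+\frac1{|x-p|}\,d\pi(x)\Big)\inf_Qv .
\]
\end{proposition}

This follows by writing $v$ as a nonnegative harmonic function plus a Green potential. For poles $p$ near $Q$, the Green function on $Q$ lies between $c$ and $C+\log^+|x-p|^{-1}$. Harnack's inequality handles the other poles and the harmonic part.

\begin{proposition}[Compactness {\cite[Theorem 4.1.9]{Ho}}]\label{prop:compact}
Let $v_j$ be subharmonic on $\Omega$ and locally uniformly bounded above. Unless $v_j\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along it, $\limsup_j\max_Q(v_j-\psi)\le\max_Q(v-\psi)$ for every compact $Q$ and continuous $\psi$.
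\end{proposition}

\subsection{Extremal Functions and Their Zeros}
Polynomials and Blaschke products that are nearly as small as possible on $E$ are a classical subject \cite{Wa,FM}. Their zeros are related to $\nu$ by Blatt, Saff and Simkani \cite{BSS} and by Fisher and Saff \cite{FS}. Shiffman and Zelditch \cite{SZ} proved equidistribution for random polynomials with independent Gaussian coefficients. Our passage from extremality to zeros follows this literature. Power laws with a position-dependent exponent are also known in stable analytic continuation \cite{DT,GH}. What must be shown here is that SGD makes its own error nearly extremal. The main difficulty is to exclude cancellation among the dependent kernel terms that it accumulates.

\section{Contributions}
Section~\ref{sec:rates} gives almost sure convergence rates. Theorem~\ref{thm:floor} is a lower bound for every nonzero target, and Theorem~\ref{thm:rate} gives the exact exponent for kernel expansions.

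Section~\ref{sec:bias} contains the main result, Theorem~\ref{thm:bias}. It determines the modulus and the zeros of the normalized error, and shows that early samples fix its direction. We are not aware of an earlier pathwise result of this kind in an infinite-dimensional RKHS.

Section~\ref{sec:applications} treats the targets of \cite{AB} and extends the rates to the Gaussian kernel in any dimension (Theorem~\ref{thm:gauss}). The proofs are in Appendices~\ref{app:analytic}--\ref{app:gauss}.

\section{Complex SGD in the Hardy and Fock Spaces}\label{sec:rates}

\subsection{Problem Setup}
We observe the exact values of a target $f\in\HH$ at independent points $x_0,x_1,\dots$ with law $\mu$. The complex gradient of $g\mapsto\frac12|g(x)-f(x)|^2$ is $(g(x)-f(x))k_x$. Starting from $f_0=0$, complex SGD therefore produces
\[
f_{t+1}=f_t-\eta(x_t)\big(f_t(x_t)-f(x_t)\big)k_{x_t},
\]
and the error $e_t=f-f_t$ satisfies
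\begin{equation}\label{eq:sgd}
e_{t+1}=e_t-\eta(x_t)\,e_t(x_t)\,k_{x_t},\qquad e_0=f .
\end{equation}
We make two assumptions.

\begin{assum}[Sampling]\label{as:mu}
The support of $\mu$ is a set $E$ as in Section~\ref{sec:potential}. For some $A\ge1$,
\[
A^{-1}\delta^{A}\le\mu(B(x,\delta))\le A\delta^{1/A}\qquad(x\in E,\ 0<\delta\le1).
\]
\end{assum}

\begin{assum}[Stable Step Size]\label{as:eta}
For some $c_0>0$, we have $c_0\le\eta(x)K(x,x)\le2-c_0$ on $E$.
\end{assum}

Assumption~\ref{as:mu} allows arc length on a piecewise smooth curve and area on a disk or polygon. Assumption~\ref{as:eta} allows every constant step size below $2/\max_EK(x,x)$, as well as the Kaczmarz step $\eta(x)=1/K(x,x)$.

The covariance operator $T$ is defined by $\ip{Tg}g=\int\eta|g|^2d\mu$. It is compact and injective, and $\|T\|\le2-c_0$. The error of Gradient Descent (GD) is $\E e_t=(I-T)^tf$. The results are stated in terms of the \emph{effective degree}
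\[
n=n_t=\min\{m:\tau_m\le t^{-1/2}\},\qquad
\tau_m=\begin{cases}e^{-mV}&\text{(Hardy)},\\ e^{-mV}/\sqrt{m!}&\text{(Fock)}.\end{cases}
\]
Thus
\[
n_t\sim\frac{\log t}{2V}\quad\text{(Hardy)},\qquad n_t\sim\frac{\log t}{\log\log t}\quad\text{(Fock)}.
\]

\begin{definition}[Kernel Expansion]
A \emph{kernel expansion} is a nonzero function $f=\int k_a\,d\xi(a)$, where $\xi$ is a complex measure on the union of $\hull$ and a finite subset of $\Omega$. We let $\gamma_*$ be the largest value of $\gamma$ at an atom of $\xi$ outside $\hull$, and we set $\gamma_*=0$ if there is no such atom.
\end{definition}

Every nonzero function produced by the representer theorem is a kernel expansion. So is every eigenfunction of $T$.

\subsection{Convergence Results}
The first result says that no target is easy for SGD.

\begin{theorem}[Almost Sure Lower Bound]\label{thm:floor}
Under Assumptions~\ref{as:mu} and~\ref{as:eta}, every nonzero $f\in\HH$ satisfies $\|e_t\|\gap t^{-1/2}$ almost surely.
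\end{theorem}

This rate is attained when the centers of the target lie in $\hull$. Otherwise the rate is set by the center farthest from $E$, as measured by $\gamma$.

\begin{theorem}[Exact Rates]\label{thm:rate}
Under Assumptions~\ref{as:mu} and~\ref{as:eta}, let $f$ be a kernel expansion. Almost surely, and uniformly for $z$ in any compact subset of $\Omega$,
\[
\|e_t\|\approx t^{-1/2}e^{n_t\gamma_*},\qquad |e_t(z)|\lap t^{-1}e^{n_t(\gamma_*+\gamma(z))}.
\]
\end{theorem}

The next section shows that the pointwise exponent is also exact.

\section{Directional Bias}\label{sec:bias}
Directional bias is measured in \cite{WZBG,LHM} by a Rayleigh quotient, and in \cite{St,AB} by expected components along singular vectors. In a space of analytic functions we can ask for more, namely the modulus and the zeros of the direction
\[
u_t=e_t/\|e_t\| .
\]

\subsection{Main Directional Bias Result}

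\begin{theorem}[Directional Bias in the Hardy and Fock Spaces]\label{thm:bias}
Under Assumptions~\ref{as:mu} and~\ref{as:eta}, let $f\in\HH$ be nonzero. There is an infinite deterministic set $\TT\subset\N$, equal to $\N$ if $f$ is a kernel expansion, such that the following hold as $t\to\infty$ in $\TT$.
\begin{enumerate}[(i)]
\item Almost surely, $\|u_t\|_\mu^2\approx1/t$. For a kernel expansion, all but $o(1)$ of the norm of $u_t$ lies on eigenvalues of $T$ of size $t^{-1+o(1)}$.
\item Almost surely,
\begin{equation}\label{eq:profile}
\frac1{n_t}\log\big(\sqrt t\,|u_t|\big)\longrightarrow\gamma
\end{equation}
in $L^1_{\rm loc}(\Omega\setminus\hull)$. Every neighborhood of $\hull$ with compact closure in $\Omega$ contains $(1+o(1))n_t$ zeros of $u_t$.
\item In probability, \eqref{eq:profile} holds in $L^1_{\rm loc}(\Omega)$ and
\[
\frac1{n_t}\sum_{u_t(z)=0}\delta_z\longrightarrow\nu\qquad\text{vaguely on }\Omega .
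\]
If $\hull$ has empty interior, both limits hold almost surely.
\item Fix $0<\beta<1$ and let $J=\lceil t^\beta\rceil$. Almost surely,
\[
\|e_t-(I-T)^{t-J}e_J\|\lap J^{-1/2}\|e_t\| .
\]
\end{enumerate}
\end{theorem}

The quantities $n_t$, $\gamma$ and $\nu$ depend only on the space and on $E$. They do not depend on the target, the step size, or the density of the samples. The zeros of $u_t$ are the points where $f_t$ equals $f$. Hence, after $t$ samples, SGD interpolates the target at about $n_t$ points near $\hull$, and these points are distributed like optimal interpolation nodes. By (iv), replacing every step after the first $t^\beta$ by an exact GD step leaves the direction of the error asymptotically unchanged.

\begin{remark}[The Role of the Noise]\label{rem:gd}
In the Hardy space, let $\mu$ be uniform on the circle $|z|=\rho$, and let $\eta$ be constant. Then $Tz^k=\eta\rho^{2k}z^k$ and $V=\log(1/\rho)$. Take the constant target $f=1=k_0$. The GD error is the constant $(1-\eta)^t$. In contrast, the SGD error has norm $t^{-1/2+o(1)}$, becomes orthogonal to $f$, and has about $\log t/(2\log(1/\rho))$ zeros that equidistribute on the circle.
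\end{remark}

\begin{remark}[Scope]
The restriction to $\TT$ is necessary for general targets. In the setting of Remark~\ref{rem:gd}, take $f=\sum_jz^{j!}/j$ and times with $n_t\sim\sqrt k\,k!$. By Lemma~\ref{lem:frozen}, the terms with $j>k$ barely move. By Proposition~\ref{prop:upper}, the other terms leave an error of at most $t^{-1/2+o(1)}$ in $\HH$ and $t^{-1+o(1)}$ on $E$. Thus $\|u_t\|_\mu^2\le t^{-2+o(1)}$ at these times. We do not know whether (iii) holds almost surely when $\hull$ has interior points.
\end{remark}

\section{Applications}\label{sec:applications}
The experiments in \cite{AB} iterate on the coefficients of a fixed Gram system. Here we learn the same targets from fresh samples, using \eqref{eq:sgd}.

\subsection{Fock Space and Superoscillations}
For $a>1$, the superoscillating function $F_N(a,z)=(\cos\frac zN+ia\sin\frac zN)^N$ is a combination of Fock kernels with centers in $E=[-i,i]$. For this segment $\nu$ is the arcsine law, and $\gamma(x)=\operatorname{arcsinh}|x|$ for real $x$. Theorems~\ref{thm:rate} and~\ref{thm:bias} give the following.

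\begin{corollary}[Zeros of a Band-Limited Error]
Let $f=F_N(a,\cdot)$, let $\mu$ be uniform on $[-i,i]$, and let Assumption~\ref{as:eta} hold. Almost surely, $\|e_t\|=t^{-1/2+o(1)}$ and $\|e_t\|_\mu=t^{-1+o(1)}$. The disk $|z|<2$ contains $(1+o(1))\log t/\log\log t$ zeros of $e_t$, and their distribution tends to the arcsine law on $[-i,i]$.
\end{corollary}

Each $e_t$ is a combination of waves $e^{i\lambda z}$ with $|\lambda|\le1$. The error thus keeps a fixed bandwidth while the number of its zeros in a fixed disk grows without bound. This is the sense in which it superoscillates.

The Gaussian RKHS is a weighted copy of the Fock space, and the weight can be absorbed into $\eta(x)$. Our theorems therefore apply to the Gaussian kernel on the line. The rates extend to every dimension.

\begin{theorem}[Gaussian Kernel]\label{thm:gauss}
Run \eqref{eq:sgd} with the kernel $e^{-|x-y|^2/2}$ on $\R^d$ and a constant step size $\eta\in(0,2)$. Let $\mu$ have compact support and bounded density. If $f\neq0$ is a finite combination of kernel sections, then almost surely, for every closed ball $Q\subset\R^d$,
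\[
\|e_t\|=t^{-1/2+o(1)},\qquad\|e_t\|_\mu^2=t^{-2+o(1)},\qquad\max_Q|e_t|=t^{-1+o(1)} .
\]
The almost sure bound $\|e_t\|\ge t^{-1/2-o(1)}$ holds for every nonzero $f$ in the RKHS, and for every deterministic schedule $\eta_t\ge0$ with $\eta_0>0$ and $\sup_t\eta_t<2$.
\end{theorem}

\subsection{Hardy Space and Blaschke Products}
A finite Blaschke product with simple nonzero zeros $a_1,\dots,a_N$ is a combination of $k_0,k_{a_1},\dots,k_{a_N}$ with nonzero coefficients. Let $\omega_*$ be the least value of the harmonic measure $\omega$ at $0,a_1,\dots,a_N$. For this target our theorems give, almost surely,
\[
\|e_t\|\approx t^{-\omega_*/2},\qquad\|e_t\|_\mu^2\approx t^{-1-\omega_*},\qquad
\frac{\log|e_t|}{\log t}\longrightarrow-\frac{\omega_*+\omega}2\quad\text{in }L^1_{\rm loc}(\D\setminus\hull).
\]
For example, if $E$ is the disk $|z|\le\rho$, then $\omega(z)=\min(1,\log|z|/\log\rho)$. Whatever the target, the error itself approaches a Blaschke product.

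\begin{corollary}[Convergence Along Blaschke Products]\label{cor:blaschke}
In the Hardy case of Theorem~\ref{thm:bias}, fix $\rho$ with $\max_E|z|<\rho<1$. Let $B_t$ be the Blaschke product formed from the zeros of $e_t$ in $|z|<\rho$. Almost surely, as $t\to\infty$ in $\TT$,
\[
\deg B_t\sim\frac{\log t}{2V},\qquad |u_t(z)|=t^{o(1)}|B_t(z)|\quad\text{locally uniformly in }|z|<\rho .
\]
\end{corollary}

\appendix

\section{Estimates for Analytic Functions}\label{app:analytic}
Let $\rho_0=\max_E|z|$, and fix $y\in E$ with $|y|=\rho_0$. Fix $\rho_0<\rho_1<\rho_2$ with $\{|z|\le\rho_2\}\subset\Omega$, and let $\Gamma$ be the circle $|z|=\rho_1$. Define
\[
\Phi_m(z)=\tau_me^{m\gamma(z)} .
\]
We have $\tau_n\le t^{-1/2}\le C\sqrt n\,\tau_n$. For large $m$, uniformly on compact subsets of $\Omega$,
\begin{equation}\label{eq:ratio}
e^{-Cj\log m}\le\Phi_{m+j}/\Phi_m\le e^{-cj}\qquad(0\le j\le m).
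\end{equation}
We will often take $m=n+\lceil\ell^{1-c'}\rceil$ with $c'$ small. By \eqref{eq:ratio}, this keeps $\Phi_m\approx\Phi_n$, while $\Phi_n/\Phi_m$ exceeds any previously fixed factor $\exp(\ell^{1-c})$ with $c>c'$.

\begin{lemma}[Interpolation Subspaces]\label{lem:approx}
For large $m$ there is a closed subspace $Z_m\subset\HH$ of codimension $m$ with the following properties. Here $R=\exp(Cm^{8/9})$, and $z$ ranges over a fixed compact subset of $\Omega$.
\begin{enumerate}[(a)]
\item $|g(z)|\le R\,\Phi_m(z)(\|g\|+\|g\|_\mu/\tau_m)$ for all $g\in\HH$.
\item $|g(z)|\le R\,\Phi_m(z)\|g\|$ for all $g\in Z_m$.
\item $\dist(g,Z_m)\le R\max_\Gamma(|g|/\Phi_m)$ for all $g\in\HH$.
\item Given a fixed finite set $X\subset\Omega\setminus\hull$ and $a\in X$, some unit vector $h\in Z_m$ vanishes on $X\setminus\{a\}$ and has $|h(a)|\ge\Phi_m(a)/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
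Cut $E$ into $O(m^{2/3})$ pieces $E_i$ of diameter at most $m^{-1/3}$. Choose a node in each piece and repeat it $m\nu(E_i)$ times, rounding so that there are $m$ nodes in all. Their empirical measure $\nu_m$ satisfies $|\int\psi\,d(\nu_m-\nu)|\le Cm^{-1/3}\operatorname{Lip}(\psi)$.

Apply this to $G(z,\cdot)$ with $|z-w|$ replaced by $\max(|z-w|,m^{-2/9})$. The replacement can only lower $G$. It changes the $\nu$-integral by $O(m^{-1/9})$, by \eqref{eq:holder}, and it has no effect when $z$ stays away from $E$. Let $p$ be the Blaschke product (Hardy) or monic polynomial (Fock) with the nodes as zeros. Then
\[
|p|\le Re^{-mU}\ \text{ on compact subsets of }\Omega,\qquad |p|\ge e^{-mU}/R\ \text{ on compact subsets of }\Omega\setminus E .
\]
Let $Z_m$ consist of the functions vanishing at the nodes, with multiplicity.

In the Hardy space $\|p\|=1$. In the Fock space, a monic polynomial of degree $m$ with zeros in $|z|\le\rho$ has norm at most $\sum_k\binom mk\rho^k\sqrt{(m-k)!}\le e^{\rho\sqrt m}\sqrt{m!}$. In both spaces, for each fixed polynomial $q\ne0$,
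\begin{equation}\label{eq:plower}
|p|/\|qp\|\ge\Phi_m/R\quad\text{on compact subsets of }\Omega\setminus E .
\end{equation}
Taking $h=qp/\|qp\|$, where $q$ has zero set $X\setminus\{a\}$, proves (d).

For (c), use the Hermite interpolant
\[
g_1(z)=\frac1{2\pi i}\int_\Gamma\frac{g(\zeta)}{p(\zeta)}\,\frac{p(\zeta)-p(z)}{\zeta-z}\,d\zeta ,
\]
for which $g-g_1\in Z_m$. The divided difference at $\zeta$ is a bounded operator on $\HH$, uniformly for $\zeta\in\Gamma$. Hence $\|g_1\|\le C\|p\|\max_\Gamma|g/p|$, and \eqref{eq:plower} gives (c).

Next we prove (b), together with
\begin{equation}\label{eq:sup}
|g(z)|\le R\,\Phi_m(z)\big(\|g\|+\max\nolimits_E|g|/\tau_m\big).
\end{equation}
In the Hardy space, (b) holds because $\|g/p\|=\|g\|$. For \eqref{eq:sup}, suppose that $\|g\|\le1$ and $\max_E|g|\le\tau_m$. Divide $g$ by the outer function with boundary modulus $\max(|g|,1)$, whose modulus lies between $1$ and $\sqrt2\|k_z\|$. The quotient is bounded by $1$ on $\D$ and by $\tau_m$ on $E$. By the maximum principle it is bounded by $\tau_m^{U/V}=\Phi_m$.

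In the Fock space, $g_1$ is a polynomial of degree less than $m$, and
\[
g(z)-g_1(z)=\frac{p(z)}{2\pi i}\int_{|\zeta|=\sqrt m}\frac{g(\zeta)\,d\zeta}{p(\zeta)(\zeta-z)} .
\]
On this circle $|g|\le e^{m/2}\|g\|$ and $|p|\ge(\sqrt m-\rho_0)^m$. Stirling's formula gives $|g-g_1|\le R\Phi_m\|g\|$. If $g\in Z_m$ then $g_1=0$, which proves (b). In general, the Bernstein--Walsh inequality $|g_1|\le e^{m\gamma}\max_E|g_1|$ gives \eqref{eq:sup}.

Finally, let $M=\max_E|g|$. If $M\le\tau_m\|g\|$, then (a) follows from \eqref{eq:sup}. Otherwise, \eqref{eq:sup} and \eqref{eq:holder} give $|g|\le RM$ within distance $m^{-2}$ of $E$. By Cauchy's estimate, $|g|\ge M/2$ on a disk of radius $c/(m^2R)$ centered on $E$. Assumption~\ref{as:mu} then gives $M\le R\|g\|_\mu$, with a larger constant in $R$. This proves (a).
\end{proof}

\begin{definition}[Extremal Function]
A function $g\in\HH$ is \emph{$c$-extremal at time $t$} if, with $D=\ell^{1-c}$,
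\[
|g|\le e^D\Phi_n\ \text{ on }\{|z|\le\rho_2\},\qquad \max_\Gamma(|g|/\Phi_n)\ge e^{-D}.
\]
\end{definition}

An extremal function is unlikely to be much smaller than $\tau_n$ at a sample near $y$.

\begin{lemma}[Small Values]\label{lem:small}
Let $0<c<1$ and $b=\min(c/2,1/(20A))$. For large $t$, if $g$ is $c$-extremal at time $t$ and $x$ has law $\mu$ conditioned on $B(y,\ell^{-b})$, then
\[
\mathbb P\big(|g(x)|<\tau_n\exp(-\ell^{1-b/6})\big)\le\ell^{-b/6}.
\]
\end{lemma}

\begin{proof}
Put $w=\ell^{-b}$. The function $v=D+\log\Phi_n-\log|g|$ is nonnegative and superharmonic on $\rho_0<|z|<\rho_2$, and $\inf_\Gamma v\le2D$. By Proposition~\ref{prop:harnack}, its mean on $\Gamma$ is at most $CD$. Its circular means are nonnegative and concave in the logarithm of the radius. So its mean on $|z|=\rho_0+w$ is also at most $CD$, and $v\le CD/w$ at some point of $B(y,2w)$.

By \eqref{eq:holder}, the function $v'=D+Cn\sqrt w+\log\tau_n-\log|g|$ is nonnegative and superharmonic on all of $B(y,4w)$. Its infimum on $B(y,2w)$ is at most $C(D/w+n\sqrt w)\le C\ell^{1-b/2}$. Assumption~\ref{as:mu} gives, for every point $p$,
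\[
\E\log^+\frac w{|x-p|}\le\int_0^w\min(1,C\delta^{1/A}w^{-A})\,\frac{d\delta}\delta\le C\log\frac1w .
\]
Rescaling by $w$ and applying Proposition~\ref{prop:harnack}, we obtain $\E v'(x)\le\ell^{1-b/3}$. Markov's inequality finishes the proof.
\end{proof}

Since $\mu(B(y,\ell^{-b}))\ge\ell^{-1/20}/A$, a block of $\lfloor\ell^{1/10}\rfloor$ samples misses this disk with probability $O(1/\ell)$.

\begin{lemma}[Independence of a New Kernel]\label{lem:indep}
Let $Q\subset\Omega$ be a closed disk, and let $\dist_Q$ denote distance in the supremum norm on $Q$. For every $J\ge1$ and every subspace $W\subset\HH$ of dimension at most $J$,
\[
\int\log^+\frac1{\dist_Q(k_x,W)}\,d\mu(x)\le C_QJ^2 .
\]
\end{lemma}

\begin{proof}
Let $z_0$ be the center of $Q$. Choose a functional $Lg=\sum_{j=0}^J\lambda_jg^{(j)}(z_0)$ that vanishes on $W$ and has $\max_j|\lambda_j|=1$. Then $|Lg|\le e^{CJ^2}\max_Q|g|$. The analytic function $\psi(x)=\overline{Lk_x}$ equals
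\[
\frac1{1-\overline{z_0}x}\sum_j\overline{\lambda_j}\,j!\Big(\frac x{1-\overline{z_0}x}\Big)^j\quad\text{(Hardy)},\qquad
e^{\overline{z_0}x}\sum_j\overline{\lambda_j}x^j\quad\text{(Fock)} .
\]
It is bounded by $e^{CJ^2}$ on $|x|\le\rho_2$. Cauchy's estimate for the coefficients of the polynomial shows that its maximum on $|x|\le\rho_1$ is at least $e^{-CJ}$. Apply Proposition~\ref{prop:harnack} to $CJ^2-\log|\psi|$ and the measure $\mu$.
\end{proof}

\section{SGD Proofs}\label{app:sgd}

\subsection{Upper Bounds}
Put $\varphi_s=\sqrt{\eta(x_s)}\,k_{x_s}$. One step of \eqref{eq:sgd} is the self-adjoint contraction $g\mapsto g-\ip g{\varphi_s}\varphi_s$. It lowers $\|g\|^2$ by at least $c_0|\ip g{\varphi_s}|^2$. Let $M_t$ be the product of the first $t$ steps. For $r\ge1$ define
\[
|g|_r=\ip{(I+rT)^{-1}g}g^{1/2},\qquad\kappa_r=\operatorname{ess\,sup}|\varphi_0|_r .
\]
The norm $|\cdot|_r$ is dual to $(\|g\|^2+r\ip{Tg}g)^{1/2}$. As $r$ grows, $|g|_r$ decreases and $\sqrt r\,|g|_r$ increases. Also $|g|_r\ge\|g\|/\sqrt{3r}$. The next proposition holds in any Hilbert space, for independent and identically distributed $\varphi_s$ with $\|\varphi_s\|^2\le2-c_0$.

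\begin{proposition}\label{prop:upper}
For deterministic $g,h$ and $r\ge1$, with overwhelming probability (uniformly in these choices),
\begin{align}
\max_{s\le t}|M_sg|_r&\le|g|_r+\ell^2\kappa_r\|g\|,\label{eq:P1}\\
\|M_tg\|&\le\ell^3(|g|_t+\kappa_t\|g\|),\label{eq:P2}\\
|\ip{M_tg}h|&\le4\ell^6(|g|_t+\kappa_t\|g\|)(|h|_t+\kappa_t\|h\|).\label{eq:P3}
\end{align}
\end{proposition}

\begin{proof}
Write $g_j=M_jg$ and $X_j=\ip{g_j}{\varphi_j}\varphi_j$. Let $\E_j$ denote expectation given the first $j$ samples. Then $\E_jX_j=Tg_j$, so
\begin{equation}\label{eq:duhamel}
g_s=(I-T)^sg-\sum_{j<s}(I-T)^{s-1-j}(X_j-\E_jX_j).
\end{equation}
The operator $I-T$ is a contraction for $|\cdot|_r$. On every trajectory, $\sum_j|X_j|_r^2\le\kappa_r^2\|g\|^2/c_0$.

For $p\ge2$, the $L^p$ norm of a Hilbert space martingale is at most $p-1$ times that of its square function \cite{Bu}. For $Y_j\ge0$ and $q\ge1$, we have $\|\sum\E_jY_j\|_{L^q}\le q\|\sum Y_j\|_{L^q}$ \cite{Ga}. Hence the sum in \eqref{eq:duhamel}, measured in $|\cdot|_r$, has $L^p$ norm at most $Cp^{3/2}\kappa_r\|g\|$. Markov's inequality with $p=\ell$ and a union bound over $s$ give \eqref{eq:P1}.

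Let $a=|g|_t+\ell^2\kappa_t\|g\|$. Let $\mathcal A_s$ be the event that $|g_j|_t\le a$ and $\|g_j\|>\ell a$ for all $j\le s$. On $\mathcal A_s$, duality gives $\|g_s\|^4\le a^2(\|g_s\|^2+t\ip{Tg_s}{g_s})$. Therefore $\ip{Tg_s}{g_s}\ge(\ell^2-1)\|g_s\|^2/t$, and
\[
\E\big[\|g_{s+1}\|^2\mathbf 1_{\mathcal A_{s+1}}\big]\le e^{-c_0(\ell^2-1)/t}\,\E\big[\|g_s\|^2\mathbf 1_{\mathcal A_s}\big].
\]
Since $a^2\ge\|g\|^2/(3t)$, we get $\mathbb P(\mathcal A_t)\le3te^{-c_0(\ell^2-1)}$. The norms $\|g_s\|$ decrease, so this and \eqref{eq:P1} prove \eqref{eq:P2}.

For \eqref{eq:P3}, split $M_t=M''M'$ into two halves, so that $|\ip{M_tg}h|\le\|M'g\|\,\|(M'')^*h\|$. Taking the adjoint reverses the order of the steps and preserves their joint law. Apply \eqref{eq:P2} to both factors.
\end{proof}

By duality and Lemma~\ref{lem:approx}(a), uniformly on compact sets,
\begin{equation}\label{eq:kz}
|k_z|_r\le\exp\big(C(1+\log r)^{8/9}\big)\Phi_{n_r}(z).
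\end{equation}
Since $\gamma=0$ on $E$, it follows that $\kappa_r\|g\|\le\exp(C(1+\log r)^{8/9})|g|_r$. Put $\Lambda=\exp(\ell^{0.9})$. With overwhelming probability, and hence almost surely for large $t$,
\begin{equation}\label{eq:upper}
\|M_tk_z\|\le\Lambda\Phi_n(z),\quad\|e_t\|\le\Lambda|f|_t,\quad|e_t(z)|\le\Lambda|f|_t\Phi_n(z),\quad|e_t|_r\le\Lambda|f|_r .
\end{equation}
This holds simultaneously for $z$ in a compact set and $t\le r\le t^2$. Indeed, $z\mapsto k_z$ is locally Lipschitz, so a union bound over polynomially many values of $z$ and $r$ suffices.

The third bound gives $|e_s(x_s)|\le\Lambda\sqrt t\,|f|_t/s$ for all large $s\le t$. Summing the updates, we find that almost surely, for large $t$ and all $h\in\HH$,
\begin{equation}\label{eq:drift}
|\ip{e_t-f}h|\le\Lambda^2\sqrt t\,|f|_t\max_E|h| .
\end{equation}

\subsection{The Lower Bound}
We isolate one early sample and test the error against a function that detects only its contribution. Two short lemmas prepare this.

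\begin{lemma}\label{lem:frozen}
Let $M$ be a product of at most $t$ steps, with arbitrary sample points in $E$ and step sizes satisfying $0\le\eta K(x,x)\le2-c_0$. Then $\|Mh-h\|\le C\sqrt t\max_E|h|$.
\end{lemma}

\begin{proof}
Apply one step to $g$, and put $\alpha=\ip g\varphi$ and $\alpha'=\ip h\varphi$. The change in $\|g-h\|^2$ is
\[
-2\operatorname{Re}\big(\overline\alpha(\alpha-\alpha')\big)+|\alpha|^2\|\varphi\|^2\le-c_0|\alpha|^2+2|\alpha||\alpha'|\le|\alpha'|^2/c_0 .
\]
Sum over the steps, starting from $g=h$.
\end{proof}

\begin{lemma}\label{lem:early}
If $f\ne0$, then $\E\log^+(1/|e_s(x_s)|)\le C(1+s)^2$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $Q=\{|z|\le\rho_1\}$. We have $|e_s|\le C\|f\|$ on $|z|\le\rho_2$, and $x_s$ is independent of $e_s$. By Proposition~\ref{prop:harnack}, the expectation is at most $C+C\,\E\log^+(1/\max_Q|e_s|)$. This settles $s=0$. For $s\ge1$, let $W$ be the span of $f,k_{x_1},\dots,k_{x_{s-1}}$. Then
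\[
\max_Q|e_s|\ge\eta(x_0)|f(x_0)|\dist_Q(k_{x_0},W).
\]
Since $W$ is independent of $x_0$, Lemma~\ref{lem:indep} and the case $s=0$ give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Take $b$ from Lemma~\ref{lem:small} with $c=0.03$. Let $\sigma$ be the first time a sample falls in $B(y,\ell^{-b})$. By Lemma~\ref{lem:early} and Markov's inequality, except with probability $O(\ell^{-1/5})$,
\begin{equation}\label{eq:sigma}
\sigma\le\ell^{1/10}\quad\text{and}\quad|e_s(x_s)|\ge e^{-\sqrt\ell}\ \text{ for all }s\le\ell^{1/10}.
\end{equation}
Condition on a value $\sigma\le\ell^{1/10}$ and on all samples other than $x_\sigma$. Then $x_\sigma$ has law $\mu$ conditioned on $B(y,\ell^{-b})$. The function $e_\sigma$ and the product $M$ of the steps $\sigma+1,\dots,t-1$ are now fixed, and
\[
e_t=Me_\sigma-\eta(x_\sigma)e_\sigma(x_\sigma)Mk_{x_\sigma}.
\]
Let $m=n+\lceil\ell^{0.95}\rceil$. The space $Z_{m+2}^\perp$ has dimension $m+2$, so it contains a unit vector $h$ that lies in $Z_m$ and is orthogonal to $Me_\sigma$. Put $g=M^*h$, which does not depend on $x_\sigma$. Then
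\begin{equation}\label{eq:isolate}
\|e_t\|\ge|\ip{e_t}h|=\eta(x_\sigma)\,|e_\sigma(x_\sigma)|\,|g(x_\sigma)| .
\end{equation}

We check that $g$ is extremal. Lemma~\ref{lem:approx}(b) and \eqref{eq:ratio} give $\max_E|h|=o(t^{-1/2})$. By Lemma~\ref{lem:frozen}, $\|g-h\|\le1/2$, so $\dist(g,Z_{m+2})\ge1/2$. Lemma~\ref{lem:approx}(c) and \eqref{eq:ratio} now give $\max_\Gamma(|g|/\Phi_n)\ge\exp(-\ell^{0.97})$. In the other direction, $|g(z)|\le\|Mk_z\|$. The samples after $\sigma$ are independent with law $\mu$. By \eqref{eq:upper}, we therefore have $\|Mk_z\|\le\Lambda^2\Phi_n(z)$ on $|z|\le\rho_2$, on an event of overwhelming probability that depends only on $M$.

On that event $g$ is $0.03$-extremal. Lemma~\ref{lem:small}, \eqref{eq:sigma} and \eqref{eq:isolate} give
\[
\mathbb P\big(\|e_t\|<t^{-1/2}\exp(-2\ell^{1-b/6})\big)\le C\ell^{-b/6}.
\]
These probabilities are summable along $t_k=\lceil\exp(k^{12/b})\rceil$, so the lower bound holds almost surely at all large $t_k$. It extends to all large $t$ because $\|e_t\|$ decreases and $\log(t_{k+1}/t_k)\le C(\log t_k)^{1-b/12}$.
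\end{proof}

\subsection{Exact Rates}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By \eqref{eq:kz},
\begin{equation}\label{eq:fnorm}
|f|_t\le\Lambda\tau_ne^{n\gamma_*}.
\end{equation}
Both upper bounds follow from \eqref{eq:upper}. If $\gamma_*=0$, the lower bound is Theorem~\ref{thm:floor}.

Suppose that $\gamma_*>0$. Let $X$ be the set of atoms of $\xi$ outside $\hull$, and choose $a\in X$ with $\gamma(a)=\gamma_*$. Take $h$ from Lemma~\ref{lem:approx}(d), with $m=n+\lceil\ell^{0.95}\rceil$. Then $|h|\le\Lambda\tau_m$ on $\hull$, and $\ip fh=\int\overline h\,d\xi$. Together with \eqref{eq:drift} and \eqref{eq:fnorm}, this gives
\[
\|e_t\|\ge|\ip{e_t}h|\ge c\Lambda^{-1}\tau_me^{m\gamma_*}-C\Lambda^4\tau_me^{n\gamma_*}.
\]
The first term dominates because $m-n\ge\ell^{0.95}$. Since $\tau_m\approx t^{-1/2}$, the lower bound follows.
\end{proof}

\section{Directional Bias Proof}\label{app:bias}
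Let $P_r$ be the spectral projection of $T$ onto the eigenvalues at most $1/r$. We first choose the set of times.

\begin{lemma}\label{lem:times}
For every $f\neq0$ there are an infinite deterministic set $\TT$ and deterministic numbers $t\le r_t\lap t$ such that, almost surely,
\[
\|(I-P_{r_t})e_t\|\gap|f|_t\qquad(t\in\TT).
\]
For a kernel expansion we may take $\TT=\N$, and then $\|P_{r_t}e_t\|=o(\|e_t\|)$.
\end{lemma}

\begin{proof}
Suppose first that $f$ is a kernel expansion, or that $|f|_t\lap t^{-1/2}$. In the second case put $\gamma_*=0$. Theorems~\ref{thm:floor} and~\ref{thm:rate}, with \eqref{eq:upper} and \eqref{eq:fnorm}, give $\|e_t\|\approx|f|_t\approx\tau_ne^{n\gamma_*}$. Also $\|P_re_t\|\le\sqrt2\,|e_t|_r\le\sqrt2\Lambda|f|_r$. Take $r_t=\tau_m^{-2}$, where $m=n+\lceil\ell^{1-c'}\rceil$ and $c'$ is small. By \eqref{eq:ratio}, $\Lambda|f|_{r_t}=o(\|e_t\|)$. This proves the lemma with $\TT=\N$.

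For general $f$, write $f=\sum_{i\ge0}f^{(i)}$. Here $f^{(i)}$ is the component on eigenvalues in $(e^{-i-1},e^{-i}]$, and $f^{(0)}$ also includes the eigenvalues above $1$. Put $b_i=\|f^{(i)}\|$ and $q_i=e^{i/2}b_i$. Then
\begin{equation}\label{eq:blocks}
t|f|_t^2\le C\sum_iq_i^2\min(1,te^{-i}).
\end{equation}
If $q_i\exp(-i^{0.96})$ is bounded, then $|f|_t\lap t^{-1/2}$ and we are done. Otherwise there are arbitrarily large indices $k_0$ at which this sequence exceeds all its earlier values.

Put $S_i=\sum_{j\ge i}b_j^2$, and let $k$ be the first index from $k_0$ on with $b_k^2\ge S_k/k^2$. It exists because $S_i\to0$ while $\prod_{i\ge2}(1-i^{-2})=1/2$. The same product shows that $S_{k_0}\le2S_k\le2k^2b_k^2$. With the choice of $k_0$, this yields
\[
q_i\le2k\,q_k\exp(i^{0.96}-k^{0.96})\qquad(i\le k).
\]
Let $\TT$ consist of the resulting times $t=\lfloor\exp(k-k^{0.96})\rfloor$, and put $r_t=e^{k+1}$. Using the last display for $i\le k$ and the bound on $S_k$ for $i>k$, we deduce from \eqref{eq:blocks} that
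\begin{equation}\label{eq:peak}
\sqrt t\,|f|_t\le q_k\exp(-k^{0.92}/2).
\end{equation}
The unit vector $h=f^{(k)}/b_k$ has $\ip{Th}h\le e^{-k}$. By duality and \eqref{eq:kz}, $\max_E|h|\le\exp(k^{0.9})e^{-k/2}$. Now \eqref{eq:drift} and \eqref{eq:peak} give $|\ip{e_t-f}h|\le b_k/2$. Hence $\|(I-P_{r_t})e_t\|\ge|\ip{e_t}h|\ge b_k/2$. Finally, $b_k\gap|f|_t$ by \eqref{eq:peak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $t\in\TT$. By Lemma~\ref{lem:times} and \eqref{eq:upper}, almost surely $\|e_t\|\approx|f|_t$.

\emph{The error is extremal.} Let $t-\ell\le s\le t$ and $g=e_s/|f|_t$. By \eqref{eq:upper}, we have $\|g\|\lap1$, and $|g|\lap\Phi_n$ on compact sets. Also $\|e_s-e_t\|\lap t^{-1/2}|f|_t$, so $\|(I-P_{r_t})g\|\gap1$. Take $m=n+\lceil\ell^{1-c'}\rceil$, and let $g'$ be the projection of $g$ onto $Z_m$. Lemma~\ref{lem:approx}(b) gives
\[
\|(I-P_{r_t})g'\|\le\sqrt{r_t}\,\ip{Tg'}{g'}^{1/2}\le\Lambda\sqrt{r_t}\,\tau_m\|g\| .
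\]
For small $c'$ this is at most half of $\|(I-P_{r_t})g\|$. Thus $\dist(g,Z_m)\gap1$, and Lemma~\ref{lem:approx}(c) gives $\max_\Gamma(|g|/\Phi_n)\gap1$. So for a deterministic $c>0$, almost surely and for all large $t\in\TT$,
\begin{equation}\label{eq:extremal}
e_s/|f|_t\ \text{ is $c$-extremal at time $t$ whenever }t-\ell\le s\le t .
\end{equation}

\emph{Proof of (i).} The bound $\|u_t\|_\mu\lap t^{-1/2}$ follows from \eqref{eq:upper}. By \eqref{eq:extremal}, there is $\zeta\in\Gamma$ with $|u_t(\zeta)|\gap\Phi_n(\zeta)$. Lemma~\ref{lem:approx}(a) gives
\[
|u_t(\zeta)|\le\Lambda\Phi_m(\zeta)+\Lambda e^{m\gamma(\zeta)}\|u_t\|_\mu,\qquad m=n+\lceil\ell^{1-c''}\rceil .
\]
For small $c''$, the first term on the right is at most half of the left side. Hence $\|u_t\|_\mu\gap t^{-1/2}$. For the spectral statement, Lemma~\ref{lem:times} controls the eigenvalues at most $1/r_t$. The bound $\ip{Tu_t}{u_t}\lap1/t$ and Markov's inequality control the large eigenvalues.

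\emph{Proof of (ii).} The functions $v_t=n^{-1}\log(\sqrt t\,|u_t|)$ are subharmonic. In both spaces $\ell^{1-c}=o(n)$, so almost surely
\[
v_t\le\gamma+o(1)\ \text{ on compact sets},\qquad\max_\Gamma(v_t-\gamma)\to0 .
\]
By Proposition~\ref{prop:compact}, every subsequence has a further subsequence converging in $L^1_{\rm loc}(\Omega)$ to a subharmonic $v\le\gamma$ with $\max_\Gamma(v-\gamma)=0$. The maximum principle gives $v=\gamma$ on $\Omega\setminus\hull$. This proves \eqref{eq:profile} there.

The measure $\Delta v_t/2\pi$ is the counting measure of the zeros divided by $n$. Along the subsequence it converges vaguely to $\Delta v/2\pi$, which is supported on $\hull$. Testing against a cutoff function equal to $1$ near $\hull$ shows that $\Delta v$ and $\Delta\gamma$ have the same total mass. The count of zeros follows.

\emph{Proof of (iii).} By upper semicontinuity, each limit $v$ also equals $\gamma$ on $\partial\hull$. This proves the almost sure statement when $\hull$ has empty interior. In general, we claim that for every closed disk $Q$ in the interior of $\hull$,
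\begin{equation}\label{eq:inside}
\max_Qv_t\to0\quad\text{in probability}.
\end{equation}
Granting this, choose one disk in each of the countably many components of the interior. Every subsequence has a further subsequence along which \eqref{eq:inside} holds almost surely for all these disks. Each limit $v$ along it satisfies $v\le0$ on $\hull$, and attains $0$ in every component by Proposition~\ref{prop:compact}. So $v=\gamma$ everywhere, and (iii) follows by taking Laplacians.

Only the lower bound in \eqref{eq:inside} needs proof. Consider the last $j=\lfloor\ell^{1/10}\rfloor$ samples before time $t$. Take $b$ from Lemma~\ref{lem:small}, for the constant $c$ in \eqref{eq:extremal}. With probability tending to $1$, one of these samples falls in $B(y,\ell^{-b})$. Let $x_\sigma$ be the first. Conditioning on $\sigma$ and the earlier samples, and using \eqref{eq:extremal} and Lemma~\ref{lem:small}, we get
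\[
|e_\sigma(x_\sigma)|\ge|f|_t\,\tau_n\exp(-\ell^{1-b/6})
\]
with probability tending to $1$.

For each $s$ in the block, let $W_s$ be the span of $e_{t-j}$ and the kernels at the other $j-1$ samples of the block. This space is independent of $x_s$. By Lemma~\ref{lem:indep}, $\dist_Q(k_{x_s},W_s)\ge e^{-\sqrt\ell}$ for all these $s$, except with probability $O(j^3/\sqrt\ell)=o(1)$. Since $e_t+\eta(x_\sigma)e_\sigma(x_\sigma)k_{x_\sigma}\in W_\sigma$, we conclude that $\max_Q|e_t|\ge|f|_t\,\tau_n\exp(-2\ell^{1-b/6})$ with probability tending to $1$. This proves \eqref{eq:inside}.

\emph{Proof of (iv).} As in \eqref{eq:duhamel}, with $X_s=\ip{e_s}{\varphi_s}\varphi_s$,
\[
e_t-(I-T)^{t-J}e_J=-\sum_{s=J}^{t-1}(I-T)^{t-1-s}(X_s-\E_sX_s).
\]
Multiply the $s$-th term by the indicator of the event $\max_E|e_s|\le\Lambda\sqrt t\,|f|_t/s$. This event depends only on earlier samples, so the terms remain martingale differences. By \eqref{eq:upper}, the sum is almost surely unchanged for large $t$.

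The spectrum of $T$ lies in $[0,2-c_0]$, so $\|(I-T)^ig\|\le C|g|_{i+1}$. By \eqref{eq:kz}, the $s$-th term then has norm at most $C\Lambda^2\sqrt t\,|f|_t/(s\sqrt{t-s})$. The squares of these bounds sum to at most $C\Lambda^4|f|_t^2/J$. A Hilbert space martingale with increments bounded by $d_s$ exceeds $a$ in norm with probability at most $2\exp(-a^2/(2\sum d_s^2))$ \cite{Pi}. Hence the sum has norm at most $\ell\Lambda^2|f|_t/\sqrt J$ with overwhelming probability. Since $|f|_t\approx\|e_t\|$, this proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blaschke}]
The degree is given by Theorem~\ref{thm:bias}(ii). Along a subsequence with $v_t\to v$, the functions $n^{-1}\log|u_t/B_t|$ converge in $L^1_{\rm loc}(\D)$ to
\[
v-V+\frac1{2\pi}\int G(\cdot,w)\,d(\Delta v)(w).
\]
This function is harmonic on $\D$. It tends to $0$ at the unit circle, because $v=\gamma$ outside $\hull$, so it vanishes identically. The functions $n^{-1}\log|u_t/B_t|$ are harmonic on $|z|<\rho$, so their convergence there is locally uniform.
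\end{proof}

\section{The Gaussian Kernel}\label{app:gauss}
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Multiplication by $e^{z\cdot z/2}$ maps the Gaussian RKHS isometrically onto the Fock space of $\C^d$. It turns the iteration into \eqref{eq:sgd} with step size $\eta e^{-|x|^2}$. We work in the Fock space, where Proposition~\ref{prop:upper} and Lemma~\ref{lem:frozen} remain valid, with $E$ the support of $\mu$.

Put $N=\ell/\log\ell$. If $m\sim aN$ for a fixed $a>0$, then $\sqrt{m!}=t^{a/2+o(1)}$ and $C^m=t^{o(1)}$. The terms of $k_z$ of degree at least $m$ have squared norm $\sum_{j\ge m}|z|^{2j}/j!$. Hence the Taylor polynomial $g_{<m}$ satisfies
\begin{equation}\label{eq:tail}
|g-g_{<m}|\le t^{-a/2+o(1)}\|g\|\quad\text{on compact sets}.
\end{equation}
For a polynomial $q$ of degree at most $m$ and a measurable subset $S$ of a real ball $B$, the Remez inequality of \cite{BG} states that $\sup_B|q|\le(4d|B|/|S|)^m\sup_S|q|$. Passing from $B$ to a fixed polydisk $P$ costs a further factor $C^m$. Since $\mu$ has bounded density,
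\begin{equation}\label{eq:remez}
\mu\{x:|q(x)|<\delta^m\max\nolimits_P|q|\}\le C\delta .
\end{equation}
We always take $P$ to contain the unit polydisk. With $a=4$ and a small constant $\delta$, we obtain
\begin{equation}\label{eq:gaussBM}
\max_P|g|\le t^{o(1)}\big(\|g\|_\mu+t^{-2}\|g\|\big).
\end{equation}
By duality, $|k_z|_t\le t^{-1/2+o(1)}$ on $P$. For a finite combination of kernels, Proposition~\ref{prop:upper} now gives $\|e_t\|\le t^{-1/2+o(1)}$ and $\max_P|e_t|\le t^{-1+o(1)}$ almost surely.

For the lower bound on the norm, allow any $f\ne0$ and any schedule as in the statement. Fix $0<\ve<1/2$, let $m=\lceil(1+\ve)N\rceil$, and let $M$ be the product of the steps $1,\dots,t-1$. Choose a unit vector $h$ in the span of $z_1^m$ and $z_1^{m+1}$ that is orthogonal to $Mf$. The function $g=M^*h$ is independent of $x_0$. As in \eqref{eq:isolate},
\[
\|e_t\|\ge c\,|f(x_0)|\,|g(x_0)| .
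\]
Lemma~\ref{lem:frozen} gives $\|g-h\|\le1/2$. By Cauchy's estimate, the polynomial $q=g_{<\lceil3N\rceil}$ therefore has $\max_P|q|\ge t^{-(1+\ve)/2-o(1)}$. Apply \eqref{eq:remez} with $\delta=\ell^{-\ve/6}$, and then \eqref{eq:tail} with $a=3$. We find that $|g(x_0)|\ge t^{-1/2-\ve-o(1)}$, except with probability $C\ell^{-\ve/6}$. These probabilities are summable along $t_k=\lceil\exp(k^{12/\ve})\rceil$. Almost surely $f(x_0)\ne0$, and $\|e_t\|$ decreases. Letting $\ve\to0$ gives $\|e_t\|\ge t^{-1/2-o(1)}$.

Finally, return to a constant step size and a finite combination of kernels. By the upper bounds, $e_t$ is a combination of kernels with centers in a fixed compact set, and the moduli of its coefficients sum to $t^{o(1)}$. Its terms of degree at least $(1+\ve)N$ thus have norm at most $t^{-(1+\ve)/2+o(1)}=o(\|e_t\|)$. There are $t^{o(1)}$ monomials of lower degree, each of norm at most $t^{(1+\ve)/2+o(1)}$. So some Taylor coefficient of $e_t$ has modulus at least $t^{-1-\ve/2-o(1)}$. Cauchy's estimate and \eqref{eq:gaussBM} give the same lower bound for $\|e_t\|_\mu$. Applying \eqref{eq:gaussBM} with the uniform measure on $Q$ gives it for $\max_Q|e_t|$. Let $\ve\to0$.
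\end{proof}

\begin{thebibliography}{99}
\bibitem{St} S. Steinerberger, ``Randomized Kaczmarz converges along small singular vectors,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 42, 2021.
\bibitem{WZBG} J. Wu, D. Zou, V. Braverman, and Q. Gu, ``Direction matters: On the implicit bias of stochastic gradient descent with moderate learning rate,'' in \emph{ICLR}, 2021.
\bibitem{LHM} Y. Luo, X. Huo, and Y. Mei, ``The directional bias helps stochastic gradient descent to generalize in kernel regression models,'' in \emph{IEEE ISIT}, 2022.
\bibitem{AB} N. Alpay and E. Battaglia, ``Complex stochastic gradient descent and directional bias in reproducing kernel Hilbert spaces,'' arXiv:2604.23017, 2026.
\bibitem{BBG} R. Berthier, F. Bach, and P. Gaillard, ``Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model,'' in \emph{NeurIPS}, 2020.
\bibitem{VPF} A. Varre, L. Pillaud-Vivien, and N. Flammarion, ``Last iterate convergence of SGD for least-squares in the interpolation regime,'' in \emph{NeurIPS}, 2021.
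\bibitem{DD} M. Derezi\'nski and X. Dong, ``How AI settled the complexity of the oldest SGD algorithm,'' arXiv:2606.29593, 2026.
\bibitem{DABR} C. De Sa, T. D. Ahle, Y. Bulatov, and C. R\'e, ``Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis,'' arXiv:2609.36271, 2026.
\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{Wa} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th ed. American Mathematical Society, 1969.
\bibitem{FM} S. D. Fisher and C. A. Micchelli, ``The $n$-width of sets of analytic functions,'' \emph{Duke Math. J.}, vol. 47, 1980.
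\bibitem{BSS} H.-P. Blatt, E. B. Saff, and M. Simkani, ``Jentzsch--Szeg\H{o} type theorems for the zeros of best approximants,'' \emph{J. London Math. Soc.}, vol. 38, 1988.
\bibitem{FS} S. D. Fisher and E. B. Saff, ``The asymptotic distribution of zeros of minimal Blaschke products,'' \emph{J. Approx. Theory}, vol. 98, 1999.
\bibitem{SZ} B. Shiffman and S. Zelditch, ``Equilibrium distribution of zeros of random polynomials,'' \emph{Int. Math. Res. Not.}, 2003.
\bibitem{DT} L. Demanet and A. Townsend, ``Stable extrapolation of analytic functions,'' \emph{Found. Comput. Math.}, vol. 19, 2019.
\bibitem{GH} Y. Grabovsky and N. Hovsepyan, ``Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces,'' \emph{Inverse Problems}, vol. 36, 2020.
\bibitem{Bu} D. L. Burkholder, ``Explorations in martingale theory and its applications,'' in \emph{Lecture Notes in Mathematics}, vol. 1464. Springer, 1991.
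\bibitem{Ga} A. M. Garsia, ``On a convex function inequality for martingales,'' \emph{Ann. Probab.}, vol. 1, 1973.
\bibitem{Pi} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR Izv.}, vol. 7, 1973.
\end{thebibliography}

\end{document}
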